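# Near-optimal Poisson subsampling of visit pairs for quantile regression with large-scale longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling methods for longitudinal quantile regression select whole subjects. When responses are costly, this can waste a factor as large as the number $m$ of visits, while a fully optimal design has to choose among $2^m$ sets of visits for every subject. We prove that two visits per subject are almost enough. Under a Gaussian copula with any nonsingular correlation matrix, every response-free design with small sampling fractions can be replaced, at no extra cost, by one that measures at most two visits per subject. The asymptotic covariance matrix of the optimal estimating equations grows by a factor of at most $C\sqrt{\log m}$. The constant does not depend on the covariates, the marginal distributions, the correlations or the quantile level, and the order $\sqrt{\log m}$ is sharp. The bound extends to $t$ copulas and non-Gaussian random intercepts when the latent correlations are at least $-1/2$. For the usual longitudinal correlation models the factor is at most 2. No such bound holds for mean regression.

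## 1. Introduction

Large cohort studies follow many subjects over many visits. The covariates are often on file, whereas each response requires an assay, a reading or an interview. Quantile regression is a standard tool for such data, and the estimating equations of Jung [1] and Fu and Wang [2] gain efficiency from the correlation within subjects. When only a small share of the responses can be obtained, the analyst must decide which ones to pay for.

Optimal subsampling addresses this decision for independent data. Wang *et al.* [3] treated logistic regression, and Wang and Ma [4] treated quantile regression. Zhang *et al.* [5] studied response-free sampling, where selection depends on the covariates alone. In that setting Wang *et al.* [6] showed that inverse probability weights are better omitted.

For longitudinal data, Wang *et al.* [7] and Han and Fu [8] considered mean models. Li, Zhang and Yuan [9], whose paper is our starting point, derived response-free A-optimal Poisson probabilities for quantile regression. The sampling unit in [8, 9] is the whole subject. Measuring only some visits is familiar from planned missing data designs [10, 11], which are optimized for particular mean models and covariance structures. We know of no result that bounds the loss from measuring few visits uniformly over covariates and correlations.

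However, the choice of sampling unit can matter more than the choice of probabilities. Measuring all $m$ visits can inflate the variance by a factor approaching $m$, because repeated responses may be redundant. Measuring one visit can inflate it without bound, because comparisons within subjects are lost. In mean regression, even $m-1$ visits can be arbitrarily worse than $m$. One might therefore expect that a good design has to search over all sets of visits. We show that quantile regression behaves differently.

This paper makes three contributions. (i) For latent Gaussian dependence, designs with at most two visits per subject are within a factor $C\sqrt{\log m}$ of all response-free designs with small sampling fractions. The comparison holds in the Loewner order, so one pair design serves all contrasts. (ii) The order is sharp, even for one coefficient, and no fixed number of visits improves it. (iii) The factor is at most 2 for correlations built from a random intercept, exponential serial correlations and measurement error. This covers all the error distributions simulated in [9].

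Section 2 introduces subsampling of visits and the associated information matrix. Section 3 states the main theorems and an algorithm. Section 4 establishes sharpness, Section 5 gives examples, and Section 6 concludes. The proofs follow the references.

## 2. Poisson subsampling of visits for quantile regression

In this section, we define the designs and identify the matrix by which they are compared. The two theorems here adapt standard arguments.

### 2.1. Model and subsampling designs

For $i=1,\dots,n$, let $Y_i=(y_{i1},\dots,y_{im})^\top$, and let $X_i=(x_{i1},\dots,x_{im})^\top$ be a nonrandom $m\times p$ matrix, where $m\ge2$. Subjects are independent, and

$$
y_{ij}=x_{ij}^\top\beta_0+\varepsilon_{ij},\qquad P(\varepsilon_{ij}\le0)=\tau\in(0,1). \tag{1}
$$

The error $\varepsilon_{ij}$ has density $f_{ij}$, and the error distribution may differ between subjects. Let $\psi_i(\beta)$ have entries $\tau-I(y_{ij}\le x_{ij}^\top\beta)$, and put

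$$
\Gamma_i=\operatorname{diag}\{f_{i1}(0),\dots,f_{im}(0)\},\qquad V_i=\operatorname{Cov}\{\psi_i(\beta_0)\}.
$$

For a positive definite $m\times m$ matrix $V$ and $S\subseteq\{1,\dots,m\}$, let $V_S$ be the principal submatrix on $S$. Let $Q_S(V)$ be $V_S^{-1}$ padded with zeros to size $m\times m$.

A *design* $\pi$ selects the set of visits $S_i=S$ for subject $i$ with probability $\pi_{iS}$, independently across subjects and independently of the responses. The empty set means that the subject is skipped. The expected number of responses from subject $i$ is $N_i(\pi)=\sum_S\pi_{iS}|S|$. The information matrix is

$$
J(\pi)=\sum_{i=1}^n\sum_S\pi_{iS}J_{iS},\qquad J_{iS}=X_i^\top\Gamma_iQ_S(V_i)\Gamma_iX_i. \tag{2}
$$

The designs in [9] use only the empty set and the full set.

### 2.2. Estimating functions

Write $N=\sum_iN_i(\pi)$. Let $\bar\beta$ be the ordinary regression quantile computed from the selected responses, rounded to the grid $N^{-1/2}\mathbb Z^p$. Define

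$$
U(\beta)=\sum_{i=1}^nX_i^\top\Gamma_iQ_{S_i}(V_i)\psi_i(\beta),\qquad \tilde\beta=\bar\beta+J(\pi)^{-1}U(\bar\beta).
$$

As in the optimality theory of [9], $\Gamma_i$ and $V_i$ are treated as given. The asymptotic results use the following conditions.

- **(C1)** The dimensions $m$ and $p$ are fixed, and the covariates are uniformly bounded.
- **(C2)** The densities $f_{ij}$ are uniformly bounded and uniformly Lipschitz.
- **(C3)** The eigenvalues of the $V_i$ are uniformly bounded away from zero.
- **(C4)** $N\to\infty$, and $J(\pi)/N$ converges to a positive definite matrix $J_0$.

These conditions are needed only in this section. The later comparisons of information matrices hold for all $n$, $m$ and $p$.

**Theorem 2.1.** *Under (C1)–(C4), $\sqrt N(\tilde\beta-\beta_0)\xrightarrow{d}\mathcal N(0,J_0^{-1})$.*

**Theorem 2.2.** *Under (C1)–(C4), the following statements hold.*

*(a) Consider any estimating function $\sum_iA_{iS_i}\psi_i(\beta)$, where the nonrandom $p\times m$ matrix $A_{iS}$ has zero columns outside $S$. If $H=\sum_{i,S}\pi_{iS}A_{iS}\Gamma_iX_i$ is nonsingular, then its sandwich covariance satisfies*

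$$
H^{-1}\Big(\sum_{i,S}\pi_{iS}A_{iS}V_iA_{iS}^\top\Big)H^{-\top}\succeq J(\pi)^{-1}.
$$

*(b) Condition on selected sets for which $\sum_i|S_i|=O(N)$ and $N^{-1}\sum_iJ_{iS_i}\to J_0$; both properties hold in probability. In model (1), the limit law of any regular estimator is the convolution of $\mathcal N(0,J_0^{-1})$ with another law.*

Part (a) covers every working correlation and every inverse probability weighting. In particular, the asymptotic covariance in [9, Theorem 2.2] is at least $J(\pi)^{-1}$.

Part (b) is conditional on the selection. Estimators that use a model for the joint error distribution to impute unmeasured visits are outside our comparison.

## 3. Optimal Poisson subsampling of pairs

In this section, we compare pair designs with arbitrary designs and then describe how to compute one.

### 3.1. Pair subsampling strategy

The main theorem requires a condition on the true dependence within subjects.

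- **(C5)** For each subject, the signs have the representation

$$
I(\varepsilon_{ij}\le0)=I(Z_{ij}\le W_i),\qquad j=1,\dots,m,
$$

where $Z_i\sim\mathcal N(0,\Sigma_i)$, $\Sigma_i$ is a nonsingular correlation matrix, and the real random variable $W_i$ is independent of $Z_i$. In addition, either (i) $W_i$ is nonrandom, or (ii) all entries of $\Sigma_i$ are at least $-1/2$.

Case (i) contains every nonsingular Gaussian copula, with arbitrary continuous marginals. Case (ii) contains errors $\varepsilon_{ij}=g_{ij}(\alpha_i+\sigma_iZ_{ij})$ satisfying (1), where the $g_{ij}$ are increasing and $(\alpha_i,\sigma_i)$, with $\sigma_i>0$, is independent of $Z_i$ and otherwise arbitrary. Thus it includes $t$ copulas and non-Gaussian random intercepts. The matrix $\Sigma_i$ may be arbitrarily close to singular. Neither the estimator nor the algorithm uses the representation.

For $1\le s\le m$, define

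$$
K_s(V)=\min\Big\{\frac1m\sum_{1\le|S|\le s}w_S|S|:\ w_S\ge0,\ \sum_{1\le|S|\le s}w_SQ_S(V)\succeq V^{-1}\Big\}. \tag{3}
$$

This is the factor by which the number of responses must grow if sets of at most $s$ visits are to supply the information in a whole subject, whatever the covariates are.

**Theorem 3.1.** *There is an absolute constant $C_0\ge2$ such that, under (C5),*

$$
K_2(V_i)\le C_0\sqrt{\log m}.
$$

The proof turns (3) into an interpolation problem for a kernel on the sphere. The closest results that we know are the bounds of Ball [12] and Sun [13] on inverses of distance matrices of separated points, and the inequality $A\circ A\succeq m^{-1}\mathbf 1\mathbf 1^\top$ of Vybíral [14] for correlation matrices. Here the points may cluster at arbitrarily many scales, and the difficulty is to avoid a loss at each scale.

The value of $C_0$ given by the proof is far too large for numerical use. For a specified $V$, the exact factor is obtained from the semidefinite program (3). For the usual longitudinal models it is at most 2.

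**Theorem 3.2.** *If $V^{-1}$ has nonpositive off-diagonal entries, then $K_2(V)\le2$. This holds for $V_i$ under (C5) whenever*

$$
(\Sigma_i)_{jh}=\int_{[0,\infty)}e^{-u|t_{ij}-t_{ih}|}\,\mu_i(du),\qquad j\ne h, \tag{4}
$$

*for distinct visit times $t_{ij}$ and a measure $\mu_i$ of mass at most one.*

Form (4) includes the exchangeable and AR(1) structures with nonnegative parameter. It also includes Diggle's combination of a random intercept, serial correlation and measurement error [15], with exponential serial correlation and irregular times.

**Theorem 3.3.** *Assume (C5) and put $K=C_0\sqrt{\log m}$. If (4) holds for every subject, one may put $K=2$. For every design $\pi$ with $\max_iN_i(\pi)\le1$, there is a design $\pi'$ that measures at most two visits per subject and satisfies*

$$
N_i(\pi')\le N_i(\pi)\quad\text{for all }i,\qquad J(\pi')\succeq K^{-1}J(\pi).
$$

*In particular, let $\mathcal D_s$ be the class of designs with at most $s$ visits per subject, $\max_iN_i(\pi)\le1$ and $\sum_iN_i(\pi)\le N$. Then*

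$$
\min_{\pi\in\mathcal D_2}\operatorname{tr}J(\pi)^{-1}\le K\min_{\pi\in\mathcal D_m}\operatorname{tr}J(\pi)^{-1}.
$$

The restriction $N_i(\pi)\le1$ says that the sampling fractions are small. For $r$ expected subjects, the optimal probabilities of [9] are $O(r/n)$ under the conditions of that paper, so they satisfy the restriction when $r/n$ is small.

### 3.2. Algorithm for implementation

Minimizing $\operatorname{tr}J(\pi)^{-1}$ over $\mathcal D_2$ is a convex program with $m(m+1)/2$ variables per subject, in place of $2^m-1$. It involves only $1\times1$ and $2\times2$ inverses within subjects. The following conditional gradient scheme applies to an integer budget $N\le n$.

**Algorithm 1.** Poisson subsampling of pairs.

1. **Input.** Supply $\Gamma_i$ and $V_i$, in practice from a working model fitted to a pilot sample. Start from $\pi_{i\{j\}}=N/(nm)$.
2. **Design.** Compute $z_i=\max_{1\le|S|\le2}\operatorname{tr}\{J(\pi)^{-2}J_{iS}\}/|S|$. Form the design that gives probability $1/|S|$ to a maximizing set for each of the $N$ subjects with the largest $z_i$. Move $\pi$ towards this design by line search, and repeat.
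3. **Subsampling.** Draw the sets $S_i$ independently and measure the selected responses.
4. **Estimation.** Output $\tilde\beta$.

One iteration of Step 2 takes $O\{n(mp^2+m^2p)+p^3\}$ operations, apart from the line search. By convexity, the sum of the $N$ largest $z_i$ minus $\operatorname{tr}J(\pi)^{-1}$ bounds the excess over the minimum in $\mathcal D_2$. This gives a stopping rule. Our guarantees refer to the true $\Gamma_i$ and $V_i$.

## 4. Sharpness of the bound

In this section, we show that the factor $\sqrt{\log m}$ is necessary.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every $\tau$ and $m\ge4$, there are a nonsingular Gaussian copula, with sign covariance $V$, and a vector $x\in\{-1,1\}^m$ such that, for all $2\le s\le m$,*

$$
\frac{x^\top V^{-1}x}{m}\ \ge\ c\,\tau(1-\tau)\sqrt{\frac{\log m}{\log s}}\ \max_{1\le|S|\le s}\frac{x^\top Q_S(V)x}{|S|}.
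$$

Take $p=1$, $X_i=x$ and identical error marginals. Up to a common constant, the left side is the information per response from whole subjects. The maximum on the right bounds the information per response of every design with at most $s$ visits per subject.

For fixed $\tau$ and fixed $s\ge2$, the worst-case loss is therefore of exact order $\sqrt{\log m}$. A loss bounded independently of $m$ requires $s$ to grow at least as a power of $m$.

## 5. Examples

The following exact calculations show the roles of the sampling unit, the quantile model and condition (C5).

**Example 1 (whole subjects and single visits).** Let $V=\tau(1-\tau)\{(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top\}$ with $0\le\varrho<1$. Exchangeable Gaussian copulas give all such matrices.

Suppose that the covariates and densities are constant within subjects. Since $\tau(1-\tau)\mathbf 1^\top V^{-1}\mathbf 1=m/\{1+(m-1)\varrho\}$, every whole-subject design loses the factor $1+(m-1)\varrho$ against a single-visit design of equal cost. The factor tends to $m$ as $\varrho\to1$. With the errors of Scenario III in [9] and $\tau=1/2$, we have $m=5$, $\varrho=1/3$ and a factor of $7/3$.

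For general covariates, taking traces in (3) gives

$$
K_1(V)\ge\frac{m-1}{m(1-\varrho)},\qquad K_2(V)\ge(1+\varrho)\frac{m-1}m.
$$

Hence one visit has no uniform guarantee, and the constant 2 in Theorem 3.2 cannot be lowered.

**Example 2 (mean regression).** With Gaussian errors of unit variance, the information for mean regression is (2) with $\Gamma_i=I$ and $V_i=\Sigma_i$. Let $m\ge3$ and let all correlations decrease to $-1/(m-1)$. Then $\Sigma^{-1}$ is unbounded, while $Q_S(\Sigma)$ stays bounded for every proper subset $S$. Thus $K_{m-1}(\Sigma)\to\infty$. Theorem 3.1 applies to quantile regression with these same errors.

**Example 3 (unrestricted dependence).** Let the first two of four sign indicators be independent Bernoulli$(\tau)$ variables, and let the last two be a uniformly random permutation of them. With probability $\delta$, replace all four by independent ones. All pairwise correlations lie in $[0,1/2]$, but the contrast $(1,1,-1,-1)$ has variance $O(\delta)$. Hence $K_2(V)\to\infty$ as $\delta\to0$, so some condition on the dependence is necessary.

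## 6. Conclusion

For quantile regression under latent Gaussian dependence, two visits per subject recover the information of any response-free design with small sampling fractions up to a factor of sharp order $\sqrt{\log m}$. For the usual correlation models the factor is at most 2. The cost considered here is the number of responses. A separate cost for recruiting subjects, follow-up that depends on earlier responses, and a realistic value of $C_0$ remain to be studied.

## Auxiliary lemmas and proofs of the theorems

In the lemmas we assume (C5) and drop the subject index. The letter $C$ denotes absolute constants.

Choose unit vectors $v_1,\dots,v_m\in\mathbb R^m$ with Gram matrix $\Sigma$, and put $\theta_{jh}=\arccos|\Sigma_{jh}|$. This is the angle between two lines, so it satisfies the triangle inequality. It is positive for $j\ne h$.

Let $\xi$ be a standard Gaussian vector independent of $W$. For a unit vector $v$, put $\psi_v=\tau-I(\langle v,\xi\rangle\le W)$. The Hermite expansion, conditionally on $W$, gives

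$$
E\psi_v\psi_{v'}=\kappa(\langle v,v'\rangle),\qquad \kappa(\rho)=\sum_{l\ge0}c_l\rho^l,\qquad c_l\ge0,\qquad \kappa(1)=\tau(1-\tau).
$$

Here $c_0=\operatorname{Var}\Phi(W)$ and $c_1=E\phi(W)^2>0$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Thus $V_{jh}=\kappa(\Sigma_{jh})$ and $V\succeq c_1\Sigma\succ0$.

Let $\kappa_e$ and $\kappa_o$ be the even and odd parts of $\kappa$. Put $D(\theta)=\kappa(1)-\kappa(\cos\theta)$ and

$$
\Omega_e(u)=\sum_{l\ge0}c_{2l}\min\{1,(l+1)u^2\},\qquad \Omega_o(u)=\sum_{l\ge0}c_{2l+1}\min\{1,(l+1)u^2\}.
$$

The property that separates signs from Gaussian residuals is the growth condition

$$
\Omega(yu)\le8y\,\Omega(u)\qquad(y\ge1,\ u>0). \tag{5}
$$

**Lemma A.1.** *(a) The function $D$ is increasing and concave on $[0,\pi]$, and $0<D'(0)\le1/(2\pi)$.*

*(b) $\Omega_o$ satisfies (5), and $D\le2\Omega_o$ on $[0,\pi/2]$.*

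*(c) If $W$ is nonrandom, then $\Omega_e$ satisfies (5), and $\min\{D,\kappa_e(1)\}\le4\Omega_e$ on $[0,\pi/2]$.*

**Proof of Lemma A.1.** Plackett's identity [16] states that the derivative of the standard bivariate normal distribution function in the correlation is its density. Hence

$$
D(\theta)=\int_0^\theta g(u)\,du,\qquad g(u)=\frac1{2\pi}E\exp\Big(-\frac{W^2}{1+\cos u}\Big).
$$

The function $g$ is positive and nonincreasing on $[0,\pi)$, which proves (a).

Define $D_o$ and $D_e$ from $\kappa_o$ and $\kappa_e$ in the same way as $D$. Then

$$
D_o(\theta)=\tfrac12\int_0^\theta\{g(u)+g(\pi-u)\}\,du,\qquad D_e(\theta)=\tfrac12\int_0^\theta\{g(u)-g(\pi-u)\}\,du.
$$

On $[0,\pi/2]$ we have $D/2\le D_o\le D$, and $D_e$ is nondecreasing and concave. So both satisfy $D_*(y\theta)\le2yD_*(\theta)$ when $y\ge1$ and $y\theta\le\pi/2$.

On the same interval, $1-\theta^2/2\le\cos\theta\le e^{-\theta^2/2}$. For a positive integer $a\in\{2l,2l+1\}$, this gives

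$$
\tfrac14\min\{1,(l+1)\theta^2\}\le1-\cos^a\theta\le\min\{1,(l+1)\theta^2\}.
$$

Therefore $\Omega_o/4\le D_o\le\Omega_o$. The same holds for the even part when $c_0=0$, which is the case for nonrandom $W$. Since $\Omega_o$ and $\Omega_e$ are constant on $[1,\infty)$, we obtain (b) and the first claim of (c).

For the last claim, let $W=w$. If $w=0$, then $\kappa_e=0$. Otherwise

$$
g(\pi-u)/g(u)=\exp(-2w^2\cos u/\sin^2u).
$$

Choose $\theta_0\in(0,\pi/2)$ with $2w^2\cos\theta_0=\sin^2\theta_0$. On $[0,\theta_0]$ the ratio is at most $1/2$. Hence $D_e\ge D/4$ there, and $D_e(\theta_0)\ge\theta_0g(\theta_0)/4$. Using $1-e^{-x}\le x$ and $1-\sin\theta_0\le\cos\theta_0$,

$$
D_e(\pi/2)-D_e(\theta_0)\le g(\theta_0)w^2\Big(\frac1{\sin\theta_0}-1\Big)\le\frac{\theta_0g(\theta_0)}2.
$$

Thus $\kappa_e(1)=D_e(\pi/2)\le3D_e(\theta)$ for $\theta_0\le\theta\le\pi/2$. ∎

Write $\varphi_j^l=v_j^{\otimes l}$. A matrix of *degree* $l$ is a real symmetric matrix on $(\mathbb R^m)^{\otimes l}$. A *decoder* of degree $l$ is a family of positive semidefinite matrices $M_1,\dots,M_m$ of degree $l$ that sum to the identity. It defines probabilities $P(h\mid j)=\langle\varphi_j^l,M_h\varphi_j^l\rangle$.

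For an index set $\mathcal I$ and $\lambda>0$, put

$$
q_l(j\mid\mathcal I;\lambda)=b^\top(A+\lambda I)^{-1}b,\qquad A=\big((\Sigma_{hh'})^l\big)_{h,h'\in\mathcal I},\quad b=\big((\Sigma_{jh})^l\big)_{h\in\mathcal I},
$$

with $q_l=0$ for empty $\mathcal I$. The ridge regression formula gives

$$
1-q_l(j\mid\mathcal I;\lambda)=\min_\gamma\Big\{\Big\|\varphi_j^l-\sum_{h\in\mathcal I}\gamma_h\varphi_h^l\Big\|^2+\lambda\|\gamma\|^2\Big\}. \tag{6}
$$

The two decoders in the next lemma are the square-root measurement [17] and a version of the covariant measurement [18] from quantum information theory. We prove the bounds that we need.

**Lemma A.2.** *(a) For fixed $j$ and $\mathcal I$, $q_l(\lambda)$ is nonincreasing in $l$ and in $\lambda$. For every positive integer $\nu$,*

$$
q_{\nu l}\{(1+\lambda)^\nu-1\}\le q_l(\lambda)^\nu,\qquad q_{2l}(1)\le3q_l(1)^2.
$$

*(b) Let $\mathcal I$ be ordered, and let $\mathcal I_{<j}$ be the set of predecessors of $j$. There is a decoder of degree $l$ with*

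$$
\sum_{j\in\mathcal I}\{1-P(j\mid j)\}\le16\sum_{j\in\mathcal I}q_l(j\mid\mathcal I_{<j};1).
$$

*(c) There is a decoder of degree $l$ with $P(h\mid j)\le\exp(-l\theta_{jh}^2/4)$ for all $j,h$.*

**Proof of Lemma A.2.** (a) We have $q_l(\lambda)\le t$ if and only if

$$
\begin{pmatrix}A+\lambda I&b\\ b^\top&t\end{pmatrix}\succeq0.
$$

Entrywise products preserve positive semidefiniteness. Multiplying entrywise by the Gram matrix of $(v_h)_{h\in\mathcal I},v_j$ proves monotonicity in $l$, and monotonicity in $\lambda$ is clear. The entrywise $\nu$th power gives the first inequality. The second follows from the case $\nu=2$ and $(A+I)^{-1}\preceq3(A+3I)^{-1}$.

(b) Let $L$ have columns $\varphi_h^l$, $h\in\mathcal I$, so that $A=L^\top L$. Let $u_h$ be the columns of $L(A^+)^{1/2}$, where $A^+$ is the pseudoinverse. The matrices $M_h=u_hu_h^\top$ sum to a projection. Add the complementary projection to any one of them, and put $M_h=0$ outside $\mathcal I$. Then $P(j\mid j)\ge\{(A^{1/2})_{jj}\}^2$.

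Let $\alpha$ run over the eigenvalues of $A$. Since $\operatorname{tr}A=|\mathcal I|$,

$$
\sum_{j\in\mathcal I}\{1-P(j\mid j)\}\le2\big(|\mathcal I|-\operatorname{tr}A^{1/2}\big)=\sum_\alpha(\sqrt\alpha-1)^2.
$$

For $y=(1+\alpha)/2$, we have

$$
(\sqrt\alpha-1)^2\le16(\sqrt y-1)^2\le16(y-1-\log y).
$$

The numbers $y-1$ sum to zero. Successive Schur complements give $\det(A+I)=\prod_j(2-q_j)$, where $q_j=q_l(j\mid\mathcal I_{<j};1)\in[0,1]$. Hence $-\sum\log y=-\sum_j\log(1-q_j/2)\le\sum_jq_j$.

(c) Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^m$. By Wick's formula, $E(\zeta\zeta^*)^{\otimes l}/l!$ is the projection onto symmetric tensors. Let $\hat h$ maximize $|\zeta^*v_h|$, and set

$$
M_h=\operatorname{Re}E\{(\zeta\zeta^*)^{\otimes l}I(\hat h=h)\}/l!.
$$

Add the complementary projection to $M_1$; it annihilates every $\varphi_j^l$.

For $h\ne j$, write $\pm v_h=\cos\theta\,v_j+\sin\theta\,u$, where $\theta=\theta_{jh}$ and $u$ is a unit vector orthogonal to $v_j$. The variables $e_1=|\zeta^*v_j|^2$ and $e_2=|\zeta^*u|^2$ are independent standard exponentials. The event $\hat h=h$ implies $e_2\ge\tan^2(\theta/2)e_1$. Therefore

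$$
P(h\mid j)\le\frac1{l!}E\big[e_1^l\exp\{-\tan^2(\theta/2)e_1\}\big]=\cos^{2l+2}(\theta/2)\le e^{-l\theta^2/4}.\qquad∎
$$

For a matrix $T$ of degree $l$ and positive weights $w(j)$, define

$$
\hat T(j)=\langle\varphi_j^l,T\varphi_j^l\rangle,\qquad \|T\|_w^2=\sum_{j=1}^mw(j)\|T\varphi_j^l\|^2.
$$

Replacing $T$ by $T\otimes I$ raises its degree and changes neither quantity. We do this without comment when adding matrices of different degrees. Representing functions by quadratic forms of small Frobenius norm was suggested by the inequality in [14].

**Lemma A.3.** *Let $\nu$ be a positive integer. Suppose that $w=1$ on $\mathcal I$ and $q_l(j\mid\mathcal I;\lambda)\ge1-2/\nu$ for all $j$. For every $T$ of degree $l$, there are $G$ of degree $l$ and $B$ of degree $\nu l$ such that*

$$
\hat T=\hat G+\hat B,\qquad \|G\|_F^2\le\lambda^{-1}\|T\|_w^2,\qquad \|B\|_w^2\le20\nu^{-1}\|T\|_w^2.
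$$

**Proof of Lemma A.3.** Write $\varphi_j=\varphi_j^l$ and $\mathsf S=\sum_jw(j)\varphi_j\varphi_j^\top$. Let $\Pi$ be the spectral projection of $\mathsf S$ for $(\lambda,\infty)$, and put $G=\Pi T\Pi$. Since $\Pi\preceq\mathsf S/\lambda$,

$$
\|G\|_F^2\le\operatorname{tr}(T\Pi T)\le\operatorname{tr}(T\mathsf ST)/\lambda=\|T\|_w^2/\lambda.
$$

By (6), $\varphi_j=\sum_{h\in\mathcal I}\gamma_h\varphi_h+e$ with $\|e\|^2+\lambda\|\gamma\|^2\le2/\nu$. We also have $\sum_{h\in\mathcal I}\varphi_h\varphi_h^\top\preceq\mathsf S$ and $(I-\Pi)\mathsf S(I-\Pi)\preceq\lambda I$. Hence

$$
\|(I-\Pi)\varphi_j\|^2\le(\|e\|+\sqrt\lambda\|\gamma\|)^2\le4/\nu.
$$

Because $\Pi\mathsf S\Pi\preceq\mathsf S$, we have $\sum_jw(j)\|T\Pi\varphi_j\|^2\le\|T\|_w^2$. So the remainder $R=T-G$ satisfies $\|R\|_w^2\le4\|T\|_w^2$. Moreover,

$$
\hat R(j)=\langle(I-\Pi)\varphi_j,\ T\varphi_j+T\Pi\varphi_j\rangle,
$$

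which gives $\sum_jw(j)\hat R(j)^2\le16\nu^{-1}\|T\|_w^2$.

Split the $\nu l$ tensor factors into $\nu$ groups of size $l$. Let $B$ be the average of the $\nu$ matrices that apply $R$ to one group and the identity to the others. Then $\hat B=\hat R$ and

$$
\|B\varphi_j^{\nu l}\|^2=\nu^{-1}\|R\varphi_j\|^2+(1-\nu^{-1})\hat R(j)^2.
$$

Summing with weights $w(j)$ proves the last bound. ∎

The next lemma is the main step.

**Lemma A.4.** *Let $a_l\ge0$ be summable, and suppose that $\Omega(u)=\sum_{l\ge0}a_l\min\{1,(l+1)u^2\}$ satisfies (5). Let $F_1,\dots,F_m$ be vectors in a Euclidean space with*

$$
\|F_j\|^2\le\Omega(1),\qquad \|F_j-F_h\|^2\le\Omega(\theta_{jh}).
$$

*Then there are linear maps $G_l$ such that*

$$
F_j=\sum_la_lG_lv_j^{\otimes2l}\quad\text{for all }j,\qquad \sum_la_l\|G_l\|_F^2\le Cm\sqrt{\log m}.
$$

**Proof of Lemma A.4.** The case $\Omega(1)=0$ is trivial, so rescale to $\Omega(1)=1$. Fix

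$$
\Lambda=2^{37},\qquad \nu=2^{45},\qquad \lambda=1/(2\nu).
$$

*Step 1: blocks of degrees.* For an integer $d\ge1$, let $t(d)=\sum_{l\ge d}a_l$ and $u=d^{-1/2}$. By (5) and the definition of $\Omega$,

$$
\Omega(u)/128\le\Omega(u/16)\le t(d)+\Omega(u)/256.
$$

Thus $\Omega(d^{-1/2})/256\le t(d)\le\Omega(d^{-1/2})$.

For $0<y<1$, let $d(y)$ be the least power of two with $\Omega(d^{-1/2})\le y$. It exists because $\Omega(u)\to0$ as $u\to0$, and it is at least 2. Since $\Omega(\sqrt2u)\le2\Omega(u)$, we have $\Omega\{d(y)^{-1/2}\}\ge y/2$.

For $k\ge1$, put $d_k=d(\Lambda^{-k})$ and $d_k'=d(2^{-10}\Lambda^{-k})$. Then

$$
\mu_k:=\sum_{d_k\le l<d_k'}a_l\ge(2^{-9}-2^{-10})\Lambda^{-k}=2^{-10}\Lambda^{-k}. \tag{7}
$$

We have $d_{k+1}\ge d_k'$, and (5) gives $2^{-11}\Lambda^{-k}\le8(d_{k+1}/d_k')^{1/2}\Lambda^{-k-1}$. Therefore

$$
d_{k+1}\ge2\nu d_k'. \tag{8}
$$

*Step 2: entry stages.* We build an ordered list by a ridge version of the greedy dictionary rule in [19]. Start with the empty list $\mathcal I$. At stage $k=1,2,\dots$, as long as some $j\notin\mathcal I$ has $q_{d_k'}(j\mid\mathcal I;\lambda)<1-2/\nu$, append one such $j$. Let $\mathcal I_k$ be the list at the end of stage $k$.

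Every $j$ enters at some finite stage $b(j)$, because $(\Sigma_{jh})^l\to0$ for $h\ne j$. Furthermore,

$$
q_l(j\mid\mathcal I_k;\lambda)\ge1-2/\nu\qquad\text{for all }j\text{ and all }l\le d_k'. \tag{9}
$$

For $j\notin\mathcal I_k$ this follows from the stopping rule and monotonicity in $l$. For $j\in\mathcal I_k$ it follows from (6) and $\lambda\le2/\nu$.

Since $(1+\lambda)^\nu-1<1$, Lemma A.2(a) gives

$$
q_{\nu d'_{b(j)}}(j\mid\mathcal I_{<j};1)\le(1-2/\nu)^\nu<1/6.
$$

Each further doubling of the degree replaces $3q$ by at most its square. Together with (8), this yields

$$
q_{d_k/2}(j\mid\mathcal I_{<j};1)\le2^{b(j)-k}\qquad\text{for }k\ge b(j), \tag{10}
$$

the case $k=b(j)$ being trivial.

For $k\ge0$, define $w_k(j)=\min\{1,2^{k-b(j)}\}$. Then $w_k=1$ on $\mathcal I_k$, and $w_k\le2w_{k-1}$.

*Step 3: decoding error.* At degree $d_k/2$, let $P_k'$ be the decoder of Lemma A.2(b) for $\mathcal I_k$, and let $P_k''$ be the decoder of Lemma A.2(c). Use the weights before entry and (10) from entry onwards. This gives

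$$
\sum_{k\ge1}\sum_jw_k(j)\{1-P_k'(j\mid j)\}\le\sum_j\Big(\sum_{k<b(j)}2^{k-b(j)}+16\sum_{k\ge b(j)}2^{b(j)-k}\Big)\le33m. \tag{11}
$$

So the total error is $O(m)$, however many scales there are.

Put $r_k=4\sqrt{(\log m)/d_k}$. Take the tensor product of the two decoders, with outcomes $(h',h'')$. Report $h=h'$ if $\theta_{h'h''}\le r_k$, and $h=h''$ otherwise. Summing the matrices with the same report defines a decoder $(M_h^{(k)})_h$ of degree $d_k$, with probabilities $P_k$.

Let $j$ be the input and $\Delta=\theta_{jh''}$. We always have $\theta_{jh}\le\Delta+r_k$. If $h'=j$ and $\Delta\le r_k$, then $h=j$. Hence

$$
\Omega(\theta_{jh})\le\Omega(2r_k)I(h'\ne j)+\Omega(2\Delta)I(\Delta>r_k).
$$

By (5), $\Lambda^k\Omega(2\theta)\le16\theta\sqrt{d_k}$ for $\theta\ge r_k$. In particular, $\Lambda^k\Omega(2r_k)\le64\sqrt{\log m}$.

For fixed $j$ and $h''$, put $u_k=\theta_{jh''}\sqrt{d_k}$. If $\theta_{jh''}>r_k$, then

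$$
P_k''(h''\mid j)\le e^{-u_k^2/8}\le m^{-1}e^{-u_k^2/16}.
$$

Since $u_{k+1}\ge2u_k$, we have $\sum_ku_ke^{-u_k^2/16}\le C$. Summing over the $m^2$ pairs $(j,h'')$ and using (11), we obtain

$$
\sum_{k\ge1}\Lambda^k\sum_{j,h}w_k(j)P_k(h\mid j)\Omega(\theta_{jh})\le Cm\sqrt{\log m}. \tag{12}
$$

*Step 4: interpolation.* Let $f_j$ be one coordinate of $F_j$. Put $T_0=0$ and $E_0=\sum_jw_0(j)f_j^2$. For $k\ge1$, put

$$
T_k=\sum_hf_hM_h^{(k)},\qquad E_k=\sum_{j,h}w_k(j)P_k(h\mid j)(f_h-f_j)^2.
$$

For any decoder and any unit vector $u$, the Cauchy–Schwarz inequality gives

$$
\Big\langle u,\sum_h\gamma_hM_h\varphi\Big\rangle^2\le\Big(\sum_h\langle u,M_hu\rangle\Big)\sum_h\gamma_h^2\langle\varphi,M_h\varphi\rangle=\sum_h\gamma_h^2\langle\varphi,M_h\varphi\rangle.
$$

Consequently,

$$
\sum_jw_k(j)\|(T_k-f_jI)\varphi_j^{d_k}\|^2\le E_k,\qquad \|T_k-T_{k-1}\|_{w_k}^2\le2E_k+4E_{k-1}. \tag{13}
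$$

Start with $B_1=0$. Given $B_k$ of degree $d_k$, set

$$
R_k=T_k-T_{k-1}+B_k,\qquad U_k=\|R_k\|_{w_k}^2.
$$

For each $l$ with $d_k\le l<d_k'$, raise $R_k$ to degree $l$ and apply Lemma A.3, as (9) permits. This gives $\hat R_k=\hat G_{k,l}+\hat B_{k,l}$. By (8), each $B_{k,l}$ can be raised to degree $d_{k+1}$. Define

$$
B_{k+1}=\sum_{d_k\le l<d_k'}\frac{a_l}{\mu_k}B_{k,l}.
$$

By convexity, $\|B_{k+1}\|_{w_{k+1}}^2\le40U_k/\nu$. With $U_0=0$, it follows from (13) that

$$
U_k\le4E_k+8E_{k-1}+80U_{k-1}/\nu.
$$

Since $80\Lambda/\nu<1/2$, summing up to a finite index and passing to the limit gives

$$
\sum_{k\ge1}\Lambda^kU_k\le C\sum_{k\ge0}\Lambda^kE_k. \tag{14}
$$

By (12) and the assumptions on $F$, the right side, summed over all coordinates of $F$, is at most $Cm\sqrt{\log m}$.

The construction telescopes to

$$
\hat T_{k^*}=\sum_{k\le k^*}\ \sum_{d_k\le l<d_k'}\frac{a_l}{\mu_k}\hat G_{k,l}+\hat B_{k^*+1}.
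$$

We have $E_k\to0$ and $U_k\to0$, and $w_k\equiv1$ for large $k$. Hence $\hat T_{k^*}(j)\to f_j$ and $\hat B_{k^*+1}(j)\to0$ as $k^*\to\infty$.

Now $\hat G_{k,l}(j)=\langle G_{k,l},v_j^{\otimes2l}\rangle$. Take $G_{k,l}/\mu_k$ as the row of $G_l$ for this coordinate, and put $G_l=0$ outside the blocks. This gives the representation. By Lemma A.3 and (7), the coordinate contributes at most

$$
\sum_k\frac{U_k}{\lambda\mu_k}\le C\sum_k\Lambda^kU_k
$$

to $\sum_la_l\|G_l\|_F^2$. Summing (14) over the coordinates completes the proof. ∎

**Proof of Theorem 2.1.** Let $\rho_\tau$ be the check function. For fixed $u$, a mean and variance calculation using (C1) and (C2) gives

$$
\sum_i\sum_{j\in S_i}\{\rho_\tau(\varepsilon_{ij}-x_{ij}^\top u/\sqrt N)-\rho_\tau(\varepsilon_{ij})\}=-u^\top L_N+\tfrac12u^\top H_Nu+o_p(1),
$$

where $L_N=O_p(1)$ and $H_N=N^{-1}\sum_{i,S}\pi_{iS}\sum_{j\in S}f_{ij}(0)x_{ij}x_{ij}^\top$. The matrices $H_N$ are bounded. By (C2) and (C3), they dominate a fixed positive multiple of $J(\pi)/N$. The convexity argument of [20], applied along subsequences, gives $\bar\beta-\beta_0=O_p(N^{-1/2})$.

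For a deterministic sequence $\beta=\beta_0+O(N^{-1/2})$, the difference $U(\beta)-U(\beta_0)$ has mean $-J(\pi)(\beta-\beta_0)+O(1)$ and variance $O(\sqrt N)$. With probability arbitrarily close to one, $\bar\beta$ lies among a bounded number of such grid points. Hence

$$
\tilde\beta-\beta_0=J(\pi)^{-1}U(\beta_0)+o_p(N^{-1/2}).
$$

The summands of $U(\beta_0)$ are independent, centred and bounded, with total covariance $J(\pi)$. The Lindeberg–Feller theorem completes the proof. ∎

**Proof of Theorem 2.2.** (a) Since $A_{iS}V_iQ_S(V_i)=A_{iS}$, the joint covariance matrix of $\sum_iA_{iS_i}\psi_i(\beta_0)$ and $U(\beta_0)$ has off-diagonal block $H$. Its Schur complement is positive semidefinite, which is the assertion.

(b) The two properties of the selected sets follow from Chebyshev's inequality. Fix $u\in\mathbb R^p$, and write $\delta_{ij}=x_{ij}^\top u/\sqrt N$ and $\psi_i=\psi_i(\beta_0)$. Multiply the law of subject $i$ by $1+a_i^\top\psi_i$, where $a_i$ is supported on $S_i$ and solves

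$$
P(\varepsilon_{ij}\le\delta_{ij})+\sum_{h\in S_i}a_{ih}E\{\psi_{ih}I(\varepsilon_{ij}\le\delta_{ij})\}=\tau,\qquad j\in S_i.
$$

The expectation equals $-(V_i)_{jh}+O(N^{-1/2})$. For large $N$ the solution therefore exists, and uniformly in $i$,

$$
a_i=N^{-1/2}Q_{S_i}(V_i)\Gamma_iX_iu+O(N^{-1}).
$$

Shift the unmeasured responses by constants to give them the required quantiles. The resulting law satisfies (1) with parameter $\beta_0+u/\sqrt N$. The log likelihood ratio of the measured responses is

$$
\sum_i\log(1+a_i^\top\psi_i)=N^{-1/2}u^\top U(\beta_0)-\tfrac12u^\top J_0u+o_p(1).
$$

This submodel is locally asymptotically normal with information $J_0$, so Hájek's convolution theorem [21, Chapters 8 and 9] applies. ∎

**Proof of Theorem 3.1.** The program (3) is strictly feasible. Semidefinite duality gives

$$
mK_2(V)=\max\{\operatorname{tr}(V^{-1}H):\ H\succeq0,\ \operatorname{tr}\{Q_S(V)H\}\le|S|\text{ for }1\le|S|\le2\}.
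$$

Write a feasible $H$ as $2FF^\top$, where $F$ has rows $F_j^\top$ with $F_j\in\mathbb R^m$. The constraints imply $(FF^\top)_S\preceq V_S$ for $|S|\le2$. Therefore

$$
\|F_j\|\le\|\psi_{v_j}\|_{L^2},\qquad \|F_j\pm F_h\|\le\|\psi_{v_j}\pm\psi_{v_h}\|_{L^2}. \tag{15}
$$

It suffices to find linear maps $G_l$ with

$$
F_j=\sum_lc_lG_lv_j^{\otimes l},\qquad \sum_lc_l\|G_l\|_F^2\le Cm\sqrt{\log m}. \tag{16}
$$

Indeed, $V$ is the Gram matrix of the vectors $(\sqrt{c_l}\,v_j^{\otimes l})_{l\ge0}$. If $f$ lists their inner products with a vector $g$, then $f^\top V^{-1}f$ is the squared norm of the projection of $g$ onto their span. Applying this to each column of $F$ gives $\operatorname{tr}(F^\top V^{-1}F)\le\sum_lc_l\|G_l\|_F^2$.

We first extend Lemma A.4 to odd degrees. Suppose that $\|F_j^o\|^2\le C\Omega_o(1)$ for all $j$, and that for each $j,h$ there is a sign $\sigma$ with

$$
\|v_j-\sigma v_h\|\le2\theta_{jh},\qquad \|F_j^o-\sigma F_h^o\|^2\le C\Omega_o(\theta_{jh}). \tag{17}
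$$

On $[0,\pi/2]$ we have $\Omega_o(1)\theta^2\le(\pi^2/4)\Omega_o(\theta)$. Hence

$$
\|F_j^ov_j^\top-F_h^ov_h^\top\|_F^2\le C\Omega_o(\theta_{jh}).
$$

By Lemma A.1(b), Lemma A.4 applies with $a_l=c_{2l+1}$ to a constant multiple of the matrices $F_j^ov_j^\top$. Multiply the resulting representation on the right by $v_j$. Each map on $v_j^{\otimes2l}$ becomes a map on $v_j^{\otimes(2l+1)}$ with the same Frobenius norm. Thus $(F_j^o)$ has a representation (16).

*Case (i): $W$ is nonrandom.* By (15), the map $\pm\psi_{v_j}\mapsto\pm F_j$ is 1-Lipschitz. Kirszbraun's theorem [22] states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $\Psi:L^2\to\mathbb R^m$ be such an extension. Replacing it by its odd part, we may assume that it is odd. Put

$$
F^e(v)=\tfrac12\{\Psi(\psi_v)+\Psi(\psi_{-v})\},\qquad F^o(v)=\tfrac12\{\Psi(\psi_v)-\Psi(\psi_{-v})\}.
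$$

These functions are even and odd respectively, and $F_j=F^e(v_j)+F^o(v_j)$. Since $\Psi$ is odd and 1-Lipschitz,

$$
\|F^e(v)\|^2\le\tfrac14\|\psi_v+\psi_{-v}\|_{L^2}^2=\kappa_e(1)=\Omega_e(1),\qquad \|F^o(v)\|^2\le\kappa_o(1)=\Omega_o(1).
$$

Between unit vectors at angle $\theta$, each function has squared increment at most $2D(\theta)$. Choose $\sigma$ so that $v_j$ and $\sigma v_h$ are at angle $\theta_{jh}$. Lemma A.1(b) then gives (17) for $F^o(v_j)$. Lemma A.1(c) gives

$$
\|F^e(v_j)-F^e(v_h)\|^2\le\min\{2D(\theta_{jh}),4\kappa_e(1)\}\le16\Omega_e(\theta_{jh}).
$$

So Lemma A.4 applies to $F^e(v_j)/4$ with $a_l=c_{2l}$. Adding the even and odd representations proves (16).

*Case (ii): all entries of $\Sigma$ are at least $-1/2$.* The angle between $v_j$ and $v_h$ is at most $2\pi/3$, and hence at most $2\theta_{jh}$. By (15) and Lemma A.1,

$$
\|F_j-F_h\|^2\le4D(\theta_{jh})\le8\Omega_o(\theta_{jh}).
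$$

Put $G_0=F_1/\kappa(1)$, so that $c_0\|G_0\|^2\le1$. Let $F_j^o=F_j-c_0G_0$. Then

$$
\|F_1^o\|^2\le\kappa(1)-c_0=D(\pi/2)\le2\Omega_o(1).
$$

It follows that $\|F_j^o\|^2\le C\Omega_o(1)$ for all $j$, and (17) holds with $\sigma=1$. The odd representation together with the term $c_0G_0$ proves (16). ∎

**Proof of Theorem 3.2.** The first part combines the decomposition of an M-matrix into $2\times2$ blocks [23] with weights analogous to those used in sampling by effective resistances [24].

Let $Q=V^{-1}$ have nonpositive off-diagonal entries. Then $V$ is entrywise nonnegative, so $a=V\mathbf 1$ has positive entries. Since $Qa=\mathbf 1$,

$$
x^\top Qx=\sum_j\frac{x_j^2}{a_j}+\sum_{j<h}|Q_{jh}|a_ja_h\Big(\frac{x_j}{a_j}-\frac{x_h}{a_h}\Big)^2.
$$

Thus $Q=\sum_{1\le|S|\le2}B_S$, where $B_S\succeq0$ is supported on $S$. With $w_S=\operatorname{tr}(B_SV)$, we have $B_S\preceq w_SQ_S(V)$ and $\sum_Sw_S=m$. Hence $K_2(V)\le2$.

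The second part uses a standard Dirichlet form argument; see [25] for related results. Under (4), the off-diagonal entries of $V$ have the same form, with the measure $\sum_lc_l\mu^{*l}$ of mass at most $\kappa(1)$. Therefore $V$ is a limit of matrices

$$
\tilde V_{jh}=\sum_{a=1}^b\nu_ae^{-u_a|t_j-t_h|},\qquad \nu_a>0,\quad 0<u_1<\dots<u_b,
$$

where a term with $u_b\to\infty$ supplies any excess on the diagonal. Since $V$ is nonsingular, it suffices to treat $\tilde V$.

The Fourier transform of this covariance function is $\chi(\omega^2)$, where $\chi(y)=\sum_a2\nu_au_a/(u_a^2+y)$. The function $\chi$ has one zero $-z_a^2$ between each two consecutive poles, and its derivative there is negative. Partial fractions give

$$
\frac1{\chi(y)}=\alpha+\alpha'y+\sum_{a<b}\gamma_a\frac y{y+z_a^2},\qquad \alpha,\alpha',\gamma_a,z_a>0.
$$

By Plancherel's theorem, the squared reproducing kernel norm of a function $f$ is

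$$
\alpha\int f^2+\alpha'\int(f')^2+\sum_{a<b}\frac{\gamma_az_a}4\iint\{f(t)-f(t')\}^2e^{-z_a|t-t'|}\,dt\,dt'.
$$

Replacing $f$ by $|f|$ does not increase this expression. Its minimum subject to $f(t_j)=x_j$ for all $j$ is $x^\top\tilde V^{-1}x$. Hence $|x|^\top\tilde V^{-1}|x|\le x^\top\tilde V^{-1}x$. Taking $x$ to be the difference of two coordinate vectors shows that $(\tilde V^{-1})_{jh}\le0$ for $j\ne h$. ∎

**Proof of Theorem 3.3.** Conditions (C5) and (4) pass to subsets of visits. Apply Theorem 3.1 or 3.2 to each $(V_i)_S$, the case $|S|=1$ being trivial. This gives weights $w_{iS,S'}\ge0$ on the sets $S'\subseteq S$ with $1\le|S'|\le2$, such that

$$
\sum_{S'}w_{iS,S'}|S'|\le K|S|,\qquad \sum_{S'}w_{iS,S'}Q_{S'}(V_i)\succeq Q_S(V_i).
$$

Set $\pi'_{iS'}=K^{-1}\sum_S\pi_{iS}w_{iS,S'}$. Then

$$
\sum_{S'\ne\emptyset}\pi'_{iS'}\le N_i(\pi')\le N_i(\pi)\le1.
$$

Giving the remaining probability to the empty set defines a design. By (2), $J(\pi')\succeq J(\pi)/K$. ∎

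**Proof of Theorem 4.1.** Take $W=\Phi^{-1}(\tau)$, $d=\lceil16\log m\rceil$ and $L=\lfloor(\log m)/20\rfloor$. For two independent uniform points of $\{\pm d^{-1/2}\}^d$, the inner product exceeds $1/2$ in absolute value with probability at most $2e^{-d/8}$. A union bound therefore gives $m$ such points whose Gram matrix $\Sigma$ has off-diagonal entries in $[-1/2,1/2]$.

Write $\Sigma^{\circ l}$ for the entrywise power, so that $V=\sum_lc_l\Sigma^{\circ l}$. Infinitely many $c_l$ are positive because $D'(0)>0$, and $\Sigma^{\circ l}\to I$. Thus $V$ is nonsingular.

Split $V=V'+V''$ into the terms with $l\le L$ and those with $l>L$. The columns of $V'$ are evaluations of polynomials of degree at most $L$ on the cube. Hence, for $m\ge4$,

$$
\operatorname{rank}V'\le\sum_{l\le L}\binom dl\le64^L(1+1/64)^d\le e^{1/64}m^{0.46}\le m/2.
$$

For $\theta=\sqrt{2/(L+1)}$ and $l>L$, we have $1-\cos^l\theta\ge1/2$. Lemma A.1(a) gives

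$$
\operatorname{tr}V''=m\sum_{l>L}c_l\le2mD(\theta)\le m\theta/\pi\le3m/\sqrt{\log m}.
$$

Take orthonormal vectors $u_1,\dots,u_b$ in the null space of $V'$, with $b\ge m/2$. Then

$$
\operatorname{tr}V^{-1}\ge\sum_{a=1}^b\frac1{u_a^\top Vu_a}\ge\frac{b^2}{\operatorname{tr}V''}\ge\frac{m\sqrt{\log m}}{12}.
$$

Replace $\Sigma$ by $(1-\delta)\Sigma+\delta I$. For small $\delta>0$ this is nonsingular, and the bound holds with 13 in place of 12. Averaging over random signs gives $x\in\{-1,1\}^m$ with

$$
x^\top V^{-1}x\ge m\sqrt{\log m}/13. \tag{18}
$$

Since $c_0=0$ and $|\Sigma_{jh}|\le1/2$, we have $|V_{jh}|\le\tau(1-\tau)/2$ for $j\ne h$. So $x^\top Q_S(V)x\le2|S|/\{\tau(1-\tau)\}$ whenever $|S|\le2$. Applying Theorem 3.1 to $V_S$ extends this to

$$
x^\top Q_S(V)x\le\frac{2C_0\sqrt{\log s}}{\tau(1-\tau)}\,|S|\qquad\text{for }|S|\le s.
$$

Comparison with (18) proves the theorem with $c=1/(26C_0)$. ∎
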